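\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\av}[1]{\overline{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\etaU}{\eta_{\mathcal{U}}}

\begin{document}

\title{Optimal power and efficiency of low friction harmonic engines\\ from a single Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the low friction model of a harmonically trapped particle in a heat bath whose temperature is periodic, nonconstant, and bounded between positive constants. Movilla Miangolarra, Fu, Taghvaei, Chen and Georgiou found its maximum power, its maximum efficiency at each positive attainable power, and the optimal protocols. We derive all of these, with existence and uniqueness of the optimal cycles, from one Cauchy--Schwarz inequality and its equality case.
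\end{abstract}

\maketitle

Carnot's bound limits the fraction of heat that an engine can turn into work, but says nothing about the rate. Curzon and Ahlborn~\cite{CA} showed that a finite thermal conductance limits power as well, and that power competes with efficiency. Stochastic thermodynamics~\cite{Sekimoto,Seifert} poses the same questions for an engine made of a single particle,
\begin{subequations}\label{eq:langevin}
\begin{align}
dX_t&=v_t\,dt,\\
m\,dv_t&=-q(t)X_t\,dt-\gamma v_t\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t .
\end{align}
\end{subequations}
Here $X_t$, $v_t$ and $m$ are the position, velocity and mass, $\gamma$ is the friction coefficient, $k_B$ is Boltzmann's constant, and $B_t$ is a Brownian motion. The bath temperature $T(t)$ is prescribed and has period $t_f$. The stiffness $q(t)$ is the control.

Engines that alternate between two temperatures were optimized in the overdamped regime in~\cite{SS} and at low friction in~\cite{DKL}. General periodic temperatures were treated in linear response in~\cite{BSS,BBS}. Much earlier, Salamon, Band and Kafri~\cite{SBK} obtained a variance formula for the power that a macroscopic working fluid can draw from a periodic bath.

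Our subject is the main result of Movilla Miangolarra \emph{et al.}~\cite{MFTCG}, which concerns the low friction model with a general periodic temperature. It gives the maximum power~\eqref{eq:maxP} with its protocol~\eqref{eq:qP}, the maximum efficiency at fixed power~\eqref{eq:maxeta} with its protocol~\eqref{eq:qeta}, and the efficiency at maximum power~\eqref{eq:emp}. Theirs is the only derivation of the whole result that we know, and it solves two separate problems. Power is maximized by introducing a multiplier and minimizing pointwise. Efficiency is treated through the stationarity condition of a Lagrangian with two further multipliers. That calculation does not check that the stationary point is a global optimum, or that the multipliers exist at intermediate powers.

We replace both optimizations by one inequality. Periodicity constrains only the \emph{scale} of the particle's temperature, whereas equality in the Cauchy--Schwarz inequality constrains only its \emph{shape}. Each choice of weight in that inequality therefore gives a bound attained by exactly one cycle. The weight $T$ settles power, and the weights $T^2+\mu T$ settle efficiency.

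The cycle averages from which we start appear in~\cite{MFTCG} and are rederived below. For the description of the particle by its own temperature, see also~\cite{CCFQ}. The use of the Cauchy--Schwarz inequality to bound dissipation is familiar from thermodynamic length~\cite{SB,BS} and from bounds on currents~\cite{DS}.

\section{Energetics and cycle averages}\label{sec:model}

By a \emph{profile} we mean a measurable $t_f$-periodic function with values in a compact subset of $(0,\infty)$. Profiles that agree almost everywhere are identified. We assume that $T$ is a profile, so jumps are allowed, and we write
\[
\av f=\frac1{t_f}\int_0^{t_f}f(t)\,dt,\qquad \Var(f)=\av{f^2}-\big(\av f\big)^2 .
\]

The low friction model~\cite{DKL,MFTCG} describes~\eqref{eq:langevin} when the oscillation in the trap is much faster than the damping and the driving. The state is taken to be a centered Gaussian with independent position and velocity, whose variances satisfy $q\Sigma_x=m\Sigma_v=:k_B\theta$. The kinetic temperature $\theta$ and the heat $\calQ$ received from the bath obey
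\begin{equation}\label{eq:model}
\dot\theta=\frac{\dot q}{2q}\,\theta+\frac\gamma m(T-\theta),
\qquad
\dot\calQ=\frac{\gamma k_B}{m}(T-\theta).
\end{equation}
As in~\cite{MFTCG}, these equations define the engine to be optimized. Its energy is $k_B\theta$, and its entropy is
\[
S=\log\big(2\pi e\sqrt{\Sigma_x\Sigma_v}\,\big)=\log\big(\theta/\sqrt q\,\big)+\text{const}.
\]
The first equation in~\eqref{eq:model} thus reads
\begin{equation}\label{eq:S}
\dot S=\frac\gamma m\Big(\frac T\theta-1\Big).
\end{equation}

We call a profile $\theta$ a \emph{cycle} if there is a profile $q$, its \emph{protocol}, for which $S$ is absolutely continuous and satisfies~\eqref{eq:S} almost everywhere. This allows jumps of $q$ and $\theta$ that preserve $\theta/\sqrt q$, as does the integrated dynamics used in~\cite{MFTCG}. Solving~\eqref{eq:S} for $q$ gives
\begin{equation}\label{eq:q}
q(t)=C\,\theta(t)^2\exp\bigg[\frac{2\gamma}{m}\int_0^t\Big(1-\frac{T}{\theta}\Big)ds\bigg],
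\end{equation}
with $C>0$ arbitrary. This function is periodic exactly when $\av{T/\theta}=1$. Hence \emph{a profile $\theta$ is a cycle if and only if $\av{T/\theta}=1$}, and its protocol is then unique up to the factor $C$.

Energy returns to its initial value after a period, so the power output $\calP$ is the average of $\dot\calQ$. Following~\cite{BS,MFTCG}, efficiency is measured against the uptake of thermal energy $\calU$:
\[
\calU=k_B\int_0^{t_f}T\dot S\,dt,\qquad \etaU=\frac{t_f\calP}{\calU}.
\]
It is convenient to express power and uptake as temperatures,
\[
p=\frac{m}{\gamma k_B}\,\calP,\qquad u=\frac{m}{\gamma k_B}\,\frac{\calU}{t_f},
\]
so that $\etaU=p/u$. By~\eqref{eq:model} and~\eqref{eq:S}, every cycle satisfies
\begin{equation}\label{eq:bal}
\av\theta=\av T-p,\qquad \av{T/\theta}=1,\qquad \av{T^2/\theta}=\av T+u .
\end{equation}
In particular, $u-p=\av{(T-\theta)^2/\theta}\ge0$. At fixed $p>0$, maximizing efficiency therefore means minimizing $u$.

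\section{Analysis of power}\label{sec:power}

Let $g$ be any profile. The Cauchy--Schwarz inequality for $\sqrt\theta$ and $\sqrt{g/\theta}$ states that
\begin{equation}\label{eq:CS}
\av\theta\cdot\av{g/\theta}\ \ge\ \Big(\av{\sqrt g}\Big)^2,
\end{equation}
with equality if and only if $\theta$ is a constant multiple of $\sqrt g$. The condition $\av{T/\theta}=1$ selects the constant. Thus exactly one cycle gives equality, namely
\begin{equation}\label{eq:equal}
\theta=\av{T/\sqrt g}\cdot\sqrt g .
\end{equation}

Take $g=T$. By~\eqref{eq:bal}, inequality~\eqref{eq:CS} becomes
\[
\av T-p\ \ge\ \Big(\av{\sqrt T}\Big)^2 .
\]
The largest value of $p$ is therefore $p^*=\Var(\sqrt T)$, that is,
\begin{equation}\label{eq:maxP}
\boxed{\ \calP^*=\frac{\gamma k_B}{m}\Var(\sqrt T)\ }
\end{equation}
and it is attained by the cycle $\theta_*=\av{\sqrt T}\cdot\sqrt T$ and no other. By~\eqref{eq:q}, the optimal protocols are the positive multiples of
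\begin{equation}\label{eq:qP}
T(t)\exp\bigg[\frac{2\gamma}{m}\bigg(t-\frac{\int_0^t\sqrt{T}\,ds}{\av{\sqrt T}}\bigg)\bigg].
\end{equation}

\section{Analysis of efficiency at fixed power}\label{sec:eff}

From now on $T$ is nonconstant, since otherwise no cycle has positive power. Take $g=T^2+\mu T$ with $\mu\ge0$, and put
\[
A_\mu=\av{\sqrt{T^2+\mu T}},\qquad c_\mu=\av{\sqrt{T/(T+\mu)}} .
\]
By~\eqref{eq:bal}, inequality~\eqref{eq:CS} now becomes
\begin{equation}\label{eq:trade}
\big(\av T-p\big)\big(\av T+\mu+u\big)\ \ge\ A_\mu^2 ,
\end{equation}
with equality precisely for the cycle $\theta_\mu=c_\mu\sqrt{T^2+\mu T}$. Since $\av T-p=\av\theta>0$, this cycle has strictly smaller $u$ than every other cycle of the same power. Its power is
\begin{equation}\label{eq:mu}
p_\mu=\av T-c_\mu A_\mu .
\end{equation}

These cycles cover every power in $(0,p^*)$. Indeed, $p_\mu$ is continuous in $\mu$ and $p_0=0$. Rescaling $g$ does not change~\eqref{eq:equal}, so for $\mu>0$ we may use $g=T+T^2/\mu$. As $\mu\to\infty$, this shows that $\theta_\mu\to\theta_*$ uniformly, and hence that $p_\mu\to p^*$.

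Each power occurs only once. If $p_\mu=p_\nu$, then $\theta_\mu=\theta_\nu$ because the minimizer of $u$ is unique. Thus $c_\mu^2(T+\mu)=c_\nu^2(T+\nu)$, which forces $\mu=\nu$ since $T$ is nonconstant. So $\mu\mapsto p_\mu$ is an increasing bijection from $[0,\infty)$ onto $[0,p^*)$.

For $0<p<p^*$, and with $\mu>0$ the unique solution of $p_\mu=p$, the maximum efficiency is therefore
\begin{equation}\label{eq:maxeta}
\boxed{\ \etaU^*=\frac{p}{\dfrac{A_\mu^2}{\av T-p}-\av T-\mu}\ }
\end{equation}
and it is attained by $\theta_\mu$ and no other cycle. By~\eqref{eq:q}, the optimal protocols are the positive multiples of
\begin{equation}\label{eq:qeta}
(T^2+\mu T)\exp\bigg[\frac{2\gamma}{m}\bigg(t-\frac1{c_\mu}\int_0^t\!\sqrt{\frac{T}{T+\mu}}\,ds\bigg)\bigg].
\end{equation}
Like~\eqref{eq:qP}, they are continuous wherever $T$ is. The denominator in~\eqref{eq:maxeta} is the uptake $u_\mu$ of $\theta_\mu$. Evaluating it instead from~\eqref{eq:bal} and~\eqref{eq:mu} gives the form that appears in~\cite{MFTCG},
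\[
u_\mu=\frac{A_\mu}{\av T-p}\cdot\av{T^{3/2}/\sqrt{T+\mu}}-\av T .
\]

It remains to evaluate the two ends of the curve. From~\eqref{eq:mu} and $\av T+\mu+u_\mu=A_\mu/c_\mu$ we get
\[
p_\mu-c_\mu^2u_\mu=\av{\big(\sqrt T-c_\mu\sqrt{T+\mu}\,\big)^2}\ge0 .
\]
Hence $c_\mu^2\le\etaU^*\le1$. As $p\to0$ we have $\mu\to0$ and $c_\mu\to1$, so $\etaU^*\to1$.

As $p\to p^*$, the optimal cycle tends uniformly to $\theta_*$, so $\etaU^*$ tends to the efficiency of $\theta_*$. Write $\sqrt T=a+\delta$ with $a=\av{\sqrt T}$. Then $T/\theta_*-1=\delta/a$ and $\av\delta=0$, so the uptake of $\theta_*$ is
\[
u_*=\av{(a+\delta)^2\delta}\,\big/a=2\,\av{\delta^2}+\av{\delta^3}\big/a .
\]
Since $p^*=\av{\delta^2}$, the efficiency at maximum power is
\begin{equation}\label{eq:emp}
\boxed{\ \etaU^*(\calP^*)=\Bigg(2+\frac{M_3}{\Var(\sqrt T)\cdot\av{\sqrt T}}\Bigg)^{-1}\ }
\end{equation}
where $M_3=\av{\delta^3}$ is the third central moment of $\sqrt T$. It equals $\frac12$ exactly when $M_3=0$. This completes the proof of the result of~\cite{MFTCG}.

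\section{Example: Two-level temperature profile}

Suppose that $T_c\le T\le T_h$. The variance of $\sqrt T$ is at most its mean square distance from $(\sqrt{T_h}+\sqrt{T_c})/2$, so
\[
\calP^*\le\frac{\gamma k_B}{4m}\big(\sqrt{T_h}-\sqrt{T_c}\big)^2 .
\]
Equality holds when the bath spends half of the period at each extreme. In that case $M_3=0$, and $\etaU=\frac12$ at maximum power.

For this bath, $\theta_*$ takes two values with ratio $\theta_c/\theta_h=\sqrt{T_c/T_h}$. Equations~\eqref{eq:model} and~\eqref{eq:S} give $\dot\calQ=k_B\theta\dot S$, so the heats received at the two temperatures satisfy $\calQ_h/\theta_h+\calQ_c/\theta_c=0$. The conventional efficiency is then
\[
\frac{\calQ_h+\calQ_c}{\calQ_h}=1-\sqrt{\frac{T_c}{T_h}},
\]
the Curzon--Ahlborn value, in agreement with~\cite{DKL,MFTCG}.

\section{Concluding remarks}

In the low friction model, maximum power and maximum efficiency are the cases $g=T$ and $g=T^2+\mu T$ of inequality~\eqref{eq:CS}. For power alone the saving is modest, since~\eqref{eq:CS} absorbs the multiplier of an argument that was already short. The main saving is that efficiency needs no optimization of its own. The parameter $\mu$ coincides with one of the multipliers of~\cite{MFTCG}, but here it only labels inequalities that hold for all cycles, so global optimality and uniqueness need no separate proof.

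The argument also shows that the upper bounds survive without the low friction approximation. Consider~\eqref{eq:langevin} with any $\gamma>0$ and any bounded periodic $q$, in a periodic centered Gaussian state with nonsingular covariance. The heat rate is still given by~\eqref{eq:model}, with $\theta=m\Sigma_v/k_B$, while
\begin{align*}
\dot\Sigma_x&=2\Sigma_{xv},\\
\dot\Sigma_{xv}&=\Sigma_v-\frac qm\Sigma_x-\frac\gamma m\Sigma_{xv},\\
\dot\Sigma_v&=-\frac{2q}m\Sigma_{xv}-\frac{2\gamma}m\Sigma_v+\frac{2\gamma k_BT}{m^2}.
\end{align*}
The entropy is $\frac12\log D+\text{const}$, where $D=\Sigma_x\Sigma_v-\Sigma_{xv}^2$. Since $D\le\Sigma_x\Sigma_v$,
\[
\dot S=\frac\gamma m\Big(\frac{k_BT\,\Sigma_x}{mD}-1\Big)\ \ge\ \frac\gamma m\Big(\frac T\theta-1\Big),
\]
which is the Gaussian case of an inequality of Dechant and Sasa~\cite{DS}. The last two relations in~\eqref{eq:bal} become $\av{T/\theta}\le1$ and $\av{T^2/\theta}\le\av T+u$, and these are the directions that~\eqref{eq:CS} requires. Such states therefore obey $\calP\le\calP^*$ and~\eqref{eq:trade}, and for $0<\calP<\calP^*$ their efficiency is at most~\eqref{eq:maxeta}. We have proved that the bounds are attained only for the low friction model.

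\end{document}
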